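# A Square-Root Law for the Kinks of Exact Conformal Paths with Piecewise Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact full conformal prediction can be carried out by following the fitted model as the candidate label varies, restarting the solver at every kink. Experiments show few kinks, and one may hope that the randomness of the sample guarantees this. We determine what randomness can guarantee for linear regression with $n$ training points, $2\le p\le n/C$ features, a fixed coercive convex piecewise linear loss, and a polyhedral penalty with at most $\sqrt{np}$ hyperplanes. Over exchangeable laws with a density, the largest expected number of kinks is $(\Theta(n/p))^{p}$. Over i.i.d. laws with a density, it has the same order if the loss has a flat piece, as in support vector regression. If the loss has no flat piece and has rational slopes, as in least absolute deviations, it drops to $(\Theta(n/p))^{p/2}$. The lower bounds survive any ridge penalty. When the loss has a corner at a nonzero residual, they also yield conformal sets whose number of components is smaller by only one factor of order $n/p$. The hard laws depend on $n$ and $p$ and are badly scaled.

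## 1 Introduction

Full conformal prediction [2] refits a model for every candidate label. Homotopy methods replace these fits by one solution path. Lei [3] did this for the Lasso, and Li [1] gave a general algorithm for piecewise smooth objectives with affine constraints. That algorithm integrates a differential equation between kinks and updates its active sets at each kink, so the number of kinks is a lower bound on its cost. The experiments in [1, Table 2] report between 2 and 13 kinks, which that paper takes as encouragement for wider use. Other methods avoid the path by assuming that the prediction set is an interval [4] or by approximating it [5].

Parametric paths can be exponentially long in the worst case [6–8]. The closest result to ours is due to Rörig, Witte and Ziegler [9]. For fixed $p$, they show that the largest planar shadow of a dual zonotope with $n$ zones in $\mathbb R^{p+1}$ has $\Theta(n^p)$ vertices. The label path of least absolute deviations traces part of such a shadow. These constructions fix every data point, whereas conformal prediction is applied to random samples.

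Polynomial average-case bounds for parametric pivoting need distributional assumptions, such as rotational symmetry [10] or Gaussian perturbation [11]. For arbitrary distributions, the nearest results we know concern halving facets [12, 13], where the general bound saves a single factor $\sqrt n$. Table 1 summarizes the comparison.

Table 1: Bounds for parametric paths and related counts. The last three rows are for the model of Section 2.

| Reference | Object counted | Data | Bound |
|---|---|---|---|
| [6] | Lasso regularization path | worst case | $(3^p+1)/2$ |
| [9] | shadow of a dual zonotope | worst case, fixed $p$ | $\Theta(n^p)$ |
| [13] | halving facets in $\mathbb R^p$ | i.i.d., fixed $p$ | $O(n^{p-1/2})$ |
| **This paper** | label path | exchangeable | $(\Theta(n/p))^{p}$ |
| **This paper** | label path, flat loss | i.i.d. | $(\Theta(n/p))^{p}$ |
| **This paper** | label path, no flat piece, rational slopes, no ridge | i.i.d. | $(\Theta(n/p))^{p/2}$ |

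This leaves the following question.

*The coverage of conformal prediction is distribution-free. What is the best distribution-free guarantee on the number of kinks?*

### 1.1 Our contributions

**A sharp law.** We answer the question up to a factor $C^p$ in the three settings of Table 1, uniformly over $2\le p\le n/C$. Exchangeability does not improve the worst-case order. Independence halves the exponent for losses with rational slopes and no flat piece, provided there is no ridge term. For flat losses it gives no improvement.

**Hard i.i.d. examples.** Our lower bounds use one construction that withstands sampling noise. If the loss has a corner at a nonzero residual, the construction also fragments the prediction set. This limits every algorithm that lists the exact set, whether or not it follows the path.

**Anti-concentration in all directions.** Our upper bound saves a factor of order $\sqrt{n/p}$ in each of the $p$ dimensions. It needs no moment, conditioning or symmetry assumption, and no bound on the density.

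## 2 Background

**Notation.** Constants $c,C>0$ may change between occurrences. They depend only on the loss and, in the lower bounds, on the miscoverage level. We write $\langle u\rangle$ for the distance from $u$ to $2\pi\mathbb Z$, and $e_k$ for the $k$-th unit vector.

### 2.1 Model and assumptions

Given $(x_i,y_i)_{i\le n}$ in $\mathbb R^p\times\mathbb R$ and a test covariate $x_{n+1}$, let

$$
F(w)=\sum_{i=1}^n\rho(y_i-x_i^\top w)+\Omega(w)+\frac\lambda2\|w\|^2,\qquad
w^\star(t)\in\arg\min_w\big\{F(w)+\rho(t-x_{n+1}^\top w)\big\},
\tag{1}
$$

where $\lambda\ge0$ and $t$ is the candidate label.

**Assumption 1.** *The loss $\rho$ is convex and piecewise linear with $d$ breakpoints, and $\rho(r)\to\infty$ as $|r|\to\infty$.*

**Assumption 2.** *The penalty $\Omega\ge0$ is an affine function plus $\sum_{l=1}^s|a_l^\top w-b_l|$, with $a_l\ne0$ and $s\le\sqrt{np}$.*

This is a special case of the model in [1]. Assumption 2 allows no penalty, the Lasso, fused penalties on sparse graphs, and the exact penalties by which [1, Eq. (5)] represents affine constraints.

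**Definition 1 (Flat and pointed losses).** *The loss is flat if it is constant on some interval of positive length, and pointed otherwise.*

The $\varepsilon$-insensitive loss is flat. The absolute and pinball losses are pointed.

**Definition 2 (Kink).** *The pattern of $(w,t)$ records the sign of each $a_l^\top w-b_l$ and the position of each of the $n+1$ residuals relative to the breakpoints. A label $t$ is a kink if the minimizer is unique for all labels near $t$ and its pattern is not constant on any neighborhood of $t$. We write $K$ for the number of kinks.*

These are the changes of active set at which Algorithm 1 of [1] restarts.

### 2.2 Conformal prediction

Let $r_1(t),\dots,r_{n+1}(t)$ be the residuals at $w^\star(t)$, with $y_{n+1}=t$. For $\alpha\in(0,1)$ the prediction set is

$$
\Gamma=\big\{t:\ \#\{i\le n+1:|r_i(t)|\ge|r_{n+1}(t)|\}>\alpha(n+1)\big\}.
$$

A *law* is a distribution of the $n+1$ observations that has a joint Lebesgue density.

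## 3 Main results

Assumptions 1 and 2 hold throughout. Proofs are in Appendix A.

### 3.1 Upper bounds

**Theorem 1.** *Let $n\ge2p$.*

*(i) Every data set satisfies $K\le(Cn/p)^p$.*

*(ii) If $\rho$ is pointed with rational slopes and $\lambda=0$, then every i.i.d. law satisfies*

$$
\mathbb EK\le(Cn/p)^{p/2}.
$$

*Without rationality, (ii) holds with an additional factor $\sqrt n$.*

Part (i) is a routine count of faces. For part (ii), we follow Bárány and Steiger [12] and condition on the observations that define one piece of the path. That piece is optimal only if the other subgradients sum into a parallelepiped spanned by $p$ observations. We bound this probability by the Fourier method of Esseen and Halász [14, 15].

Two difficulties arise. First, the parallelepiped may be large compared with the other summands. We handle this with a Gaussian recursion and backwards analysis [17]. Second, the subgradients may be nearly deterministic in one direction. We recover that direction by averaging along a line of the arrangement.

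### 3.2 Lower bounds

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $p\ge2$, $n\ge Cp$ and $\lambda\ge0$. Consider three cases:*

*(a) $\rho$ is pointed, the law is i.i.d., and $\chi=1/2$;*

*(b) $\rho$ is flat, the law is i.i.d., and $\chi=1$;*

*(c) $\rho$ is pointed, the law is exchangeable, and $\chi=1$.*

*In each case there is a law of that kind under which the following hold with probability at least $c^p$.*

1. *There are at least $(cn/p)^{\chi p}$ kinks between the smallest and largest training labels.*
2. *If $\rho$ has a nonzero breakpoint, the part of $\Gamma$ in that range has at least $(cn/p)^{\chi p-1}$ connected components.*

The construction composes zigzags, with one group of observations per coordinate. Layered zigzags with decreasing weights come from [9], and the composition also resembles the sawtooth networks of [18]. Case (c) adapts this known mechanism. The new issue in (a) and (b) is sampling noise. With a pointed loss, a group of size $n/p$ sustains order $\sqrt{n/p}$ teeth against that noise. With a flat loss it sustains order $n/p$ teeth, because inactive observations contribute no gradient.

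Since the factor $c^p$ can be absorbed into the base, the two theorems match.

**Corollary 1.** *Let $2\le p\le n/C$. The supremum of $\mathbb EK$ lies between $(cn/p)^{\chi p}$ and $(Cn/p)^{\chi p}$, where*

- *$\chi=1$ over exchangeable laws;*
- *$\chi=1$ over i.i.d. laws if $\rho$ is flat;*
- *$\chi=1/2$ over i.i.d. laws if $\rho$ is pointed with rational slopes and $\lambda=0$.*

## 4 Consequences for fast conformalization

Theorem 2 allows any fixed $\lambda>0$, so it applies in the strongly convex setting of [1, Theorem 6]. Its kinks lie inside the search window used in [1]. Neither a better ODE solver nor a reparameterization of the label removes them. For fixed $p$ they occur with probability bounded away from zero.

The bound on components applies to all exact algorithms. For example, ridge-penalized support vector regression on i.i.d. data can have a prediction set consisting of $(cn/p)^{p-1}$ intervals.

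The nonzero breakpoint in that statement is needed. For the pinball loss with a unique fit, the fit is locally constant wherever the test residual is nonzero, and that residual is nondecreasing in $t$. Then $\Gamma$ is an interval however large $K$ is, and following the path is unnecessary.

## 5 Conclusion

For piecewise linear losses, we have identified the best distribution-free bound on the expected number of kinks in the three settings of Corollary 1. The hard laws depend on $n$ and $p$ and use widely separated scales. They do not conflict with the experiments in [1], which also use other losses. We have not proved the square-root upper bound with a ridge term, and we do not treat losses with curved pieces.

## A Proofs

### A.1 Preliminaries

Let $\mathcal A$ be the arrangement of the $s$ penalty hyperplanes and the hyperplanes on which a training residual equals a breakpoint. Faces are relatively open.

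**Lemma 1.** *Let $n\ge p$. Under any law, almost surely the following holds for all $t$. If the minimizer in (1) is not unique, then $\rho$ is flat, and at some minimizer every residual is a breakpoint or lies in the flat piece.*

*Proof.* We may assume $\lambda=0$. Almost surely the objective is coercive. Its minimizers form a polytope that is a union of faces of $\mathcal A$ refined by the test hyperplanes. If this polytope is not a point, it contains an edge.

The direction $\nu$ of the edge is determined by some penalty hyperplanes and by the covariates of a set $R$ of at most $p-1$ observations whose residuals are breakpoints on the edge. Almost surely $x_i^\top\nu\ne0$ for $i\notin R$, for all such choices. The derivative along the edge vanishes, so

$$
g^\top\nu=\sum_{i\notin R}\sigma_ix_i^\top\nu,
$$

where $g$ is one of finitely many gradients of $\Omega$ and $\sigma_i$ is the slope of $\rho$ at the $i$-th residual. Each of the finitely many such equations with some $\sigma_i\ne0$ has probability zero. Hence all these $\sigma_i$ vanish. □

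The next two lemmas concern vectors $x_1,\dots,x_N\in\mathbb R^k$ whose first $k$ members are linearly independent. For $i\ge k$, put

$$
A_i=\sum_{l\le i}x_lx_l^\top,\qquad h_i=x_i^\top A_i^{-1}x_i.
$$

We write $\mathbb E_\theta$ for expectation over $\theta\sim\mathcal N(0,A_k^{-1})$.

**Lemma 2.** *There is an absolute constant $a_0\in(0,1]$ with the following property. Let $I\subseteq\{k+1,\dots,N\}$. For $i\in I$, let $0<|a_i|\le a_0$, $c_i\ge a_i^{-2}$ and $\beta_i\in\mathbb R$. Then*

$$
\mathbb E_\theta\exp\Big(-\frac12\sum_{i\in I}c_i\langle a_i\theta^\top x_i-\beta_i\rangle^2\Big)\le\prod_{i\in I}(1-\gamma_ih_i),\qquad\gamma_i=\frac12-\frac1{8c_i}.
$$

*Proof.* We use standard facts about periodic Gaussians, as in [16]. Let $\vartheta(v)=\sum_{z\in\mathbb Z}e^{-2\pi^2z^2/v}\ge1$. Poisson summation gives

$$
\sum_ze^{-(u-2\pi z)^2/(2v)}\le\vartheta(v)\quad(u\in\mathbb R),\qquad
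\vartheta(v)^2=\frac v{2\pi}\Big(\sum_ze^{-vz^2/2}\Big)^2.
$$

Differentiating the definition for $v\le1$ and the last identity for $v\ge1$ shows that $(\vartheta^2)'(v)\le C_0v/(1+v)$ for an absolute constant $C_0\ge1$. Set $a_0^2=1/(4C_0)$. Pairing $z$ with $-z$ also gives

$$
e^{-c\langle u\rangle^2/2}\le\vartheta(1/c)^{-1}\sum_ze^{-c(u-2\pi z)^2/2}.
\tag{2}
$$

For bounded $f\ge0$, let $G(f,A)$ be the supremum over $\mu$ of the mean of $f$ under $\mathcal N(\mu,A^{-1})$. If $A\preceq A'$, then

$$
G(f,A)\le G(f,A')\le\sqrt{\det A'/\det A}\;G(f,A).
\tag{3}
$$

The first inequality holds because the wider Gaussian is a mixture of translates of the narrower one. The second follows by comparing densities.

Fix $i\in I$ and drop the index. Put $A=A_{i-1}$ and $v=x^\top A^{-1}x$, so that $h=v/(1+v)$. Let $g(\theta)=e^{-c\langle a\theta^\top x-\beta\rangle^2/2}$. The density of $\mathcal N(\mu,A^{-1})$ times $e^{-c(a\theta^\top x-\beta-2\pi z)^2/2}$ is a Gaussian density with precision $A+ca^2xx^\top$, multiplied by

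$$
(1+ca^2v)^{-1/2}\exp\Big(-\frac{(a\mu^\top x-\beta-2\pi z)^2}{2(1/c+a^2v)}\Big).
$$

Apply (2), sum over $z$, and use (3) with $ca^2\ge1$. This yields

$$
G(gf,A)\le\varphi\,G(f,A+xx^\top),\qquad
\varphi=\frac{\vartheta(1/c+a^2v)}{\vartheta(1/c)\sqrt{1+v}}.
$$

By the derivative bound,

$$
\vartheta(1/c+a^2v)^2-\vartheta(1/c)^2\le\frac{v(v+1/c)}{4(1+v)}.
$$

Therefore

$$
\varphi^2\le\frac{1+v+v^2/4+v/(4c)}{(1+v)^2}\le\Big(\frac{1+v/2+v/(8c)}{1+v}\Big)^2=(1-\gamma h)^2.
$$

For $i\notin I$, use $G(f,A_{i-1})\le G(f,A_i)$. Iterating over $i=k+1,\dots,N$ proves the lemma. □

**Lemma 3.** *If the $x_i$ are i.i.d. with a density and the $\gamma_i\in[0,1]$ are deterministic, then*

$$
\mathbb E\prod_{i=k+1}^N(1-\gamma_ih_i)=\prod_{i=k+1}^N(1-\gamma_ik/i).
$$

*Proof.* Condition on the unordered set $\{x_1,\dots,x_i\}$ and on $x_{i+1},\dots,x_N$. This determines $h_l$ for all $l>i$. Since $\sum_{l\le i}x_l^\top A_i^{-1}x_l=k$, the conditional mean of $h_i$ is $k/i$. Apply this for $i=k+1,k+2,\dots$ in turn. □

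### A.2 Proof of Theorem 1

**Part (i).** The pairs $(w,t)$ with a given pattern form a convex set. On this set, the piecewise linear part of the objective has a constant subdifferential in $w$. Hence the labels that admit a minimizer with that pattern form an interval. Each kink is an endpoint of the interval of its own pattern. There are at most $2d+1$ patterns for each face of $\mathcal A$, so

$$
K\le2(2d+1)\cdot\#\{\text{faces of }\mathcal A\text{ that contain a minimizer for some }t\}.
\tag{4}
$$

An arrangement of at most $H=(d+1)n$ hyperplanes has at most $\sum_{j\le p}2^j\binom Hj\le(2eH/p)^p$ faces. This proves (i).

**Part (ii).** Rescale the objective so that the slopes of $\rho$ are nonzero integers of absolute value at most an integer $\bar\sigma$. Put $L=(2\bar\sigma)!$ and $a=a_0/L^2$.

*Step 1: reduction to a line.* By Lemma 1, the path is almost surely unique, and hence continuous. A unique minimizer is a vertex of $\mathcal A$ refined by the parallel test hyperplanes. It therefore lies in a vertex or an edge of $\mathcal A$. Let $K_e$ be the number of edges that the path meets. By continuity the path meets at most $2K_e+1$ vertices, so (4) gives $K\le C(K_e+1)$.

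For an edge, let $\mathcal M$ be the intersection of all penalty hyperplanes containing it, with $\mathcal M=\mathbb R^p$ if there are none. Let $k=\dim\mathcal M$. The line of the edge is cut out of $\mathcal M$ by a set $R$ of $k-1$ training observations and a choice of one breakpoint for each. For given $k$, the number of such choices is at most

$$
\binom s{p-k}\binom n{k-1}d^{k-1}.
\tag{5}
$$

Fix one choice and identify $\mathcal M$ with $\mathbb R^k$. The observations become i.i.d. pairs $\zeta=(x,y)\in\mathbb R^k\times\mathbb R$ with a density. Condition on the observations in $R$ and on the test observation, and relabel their covariates as $x_1,\dots,x_k$.

Parametrize the line by $u\in\mathbb R$. For a fresh observation $\zeta$ and $u\in[-\infty,\infty)$, let $\sigma_u(\zeta)$ be the slope of $\rho$ at its residual just to the right of $u$. Almost surely this is a monotone step function of $u$ with $d$ jumps. Let $\mu$ be the mean measure of the jump locations. It has mass $d$, has no atoms, and satisfies

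$$
\mathbb P\{\sigma_u(\zeta)\ne\sigma_{u'}(\zeta)\}\ge\mu((u,u'])/d\qquad(u<u').
\tag{6}
$$

Put $m=n-k\ge n/2$ and $\Pi=\sum_{i\le k}[-x_i,x_i]$. For independent fresh observations $\zeta'_j=(x'_j,y'_j)$, define

$$
q(u)=\sup_{b\in\mathbb R^k}\mathbb P\Big\{\sum_{j=1}^m\sigma_u(\zeta'_j)x'_j\in b+\bar\sigma\Pi\Big\}.
$$

Suppose the path meets an edge that belongs to our choice and has left endpoint $u$. Near this edge, $\Omega$ restricted to $\mathcal M$ is affine, with gradient determined by the line and $u$. Stationarity within $\mathcal M$ says that the sum of $\sigma_u(\zeta)x$ over the $m+1$ training observations outside $R$ lies in that gradient plus $\bar\sigma\Pi$.

The endpoint $u$ is $-\infty$, one of at most $s$ penalty crossings, or a jump location of one of these observations. Condition on that observation, or on an arbitrary one in the first two cases. The conditional expected number of edges met for our choice is then at most

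$$
(s+1)\sup_uq(u)+n\int q\,d\mu.
\tag{7}
$$

We will prove

$$
\mathbb E\sup_uq(u)\le\sqrt m\,(Ck/m)^{k/2},\qquad
\mathbb E\int q\,d\mu\le(Ck/m)^{k/2}.
\tag{8}
$$

*Step 2: a Fourier bound.* For $v\in\bar\sigma\Pi$ we have $v^\top A_k^{-1}v\le\bar\sigma^2k$. Since $a\bar\sigma\le1$, the positive function $v\mapsto\mathbb E_\theta e^{\mathrm ia\theta^\top v}$ is at least $e^{-k/2}$ on $\bar\sigma\Pi$. Thus

$$
q(u)\le e^{k/2}\,\mathbb E_\theta|\phi|^m,\qquad
\phi=\mathbb E_\zeta e^{\mathrm ia\sigma_u(\zeta)\theta^\top x}.
$$

Define $D_u(\theta,\beta)=\mathbb E_\zeta\langle a\sigma_u(\zeta)\theta^\top x-\beta\rangle^2$. The inequality $1-\cos v\ge\langle v\rangle^2/5$ gives

$$
D_u/5\le1-|\phi|\cos(\beta-\arg\phi)\le1-|\phi|+\langle\beta-\arg\phi\rangle^2/2.
$$

Using $|\phi|^m\le e^{-m(1-|\phi|)}$ and integrating over $\beta$, we obtain

$$
q(u)\le e^{k/2}\sqrt m\int_{-\pi}^{\pi}\mathbb E_\theta e^{-mD_u(\theta,\beta)/5}\,d\beta.
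\tag{9}
$$

*Step 3: the first estimate in (8).* Let $N=\lfloor a^2m/(30L^4)\rfloor$. Draw auxiliary i.i.d. observations $\zeta_i=(x_i,y_i)$ for $k<i\le N$, and put $c_i=a^{-2}\sqrt{N/i}$. Then $\frac12\sum_ic_i\le m/15$. By Jensen's inequality,

$$
e^{-mD_u/15}\le\mathbb E_{\rm aux}\exp\Big(-\frac12\sum_ic_i\langle a\sigma_u(\zeta_i)\theta^\top x_i-\beta\rangle^2\Big).
\tag{10}
$$

Since $a\le|a\sigma_u|\le a_0$, Lemma 2 bounds the $\theta$-average of (10) by $\mathbb E_{\rm aux}\prod_i(1-\gamma_ih_i)$. This bound is independent of $u$ and $\beta$.

Now average over $x_1,\dots,x_k$ as well. We have

$$
\sum_{k<i\le N}\frac1i\ge\log\frac{N+1}{k+1},\qquad\sum_i\frac1{c_ii}\le2,
$$

including when the sums are empty. Lemma 3 therefore gives a bound of $(Ck/m)^{k/2}$. Together with (9), this proves the first estimate.

*Step 4: two consequences of integer slopes.* Fix $\beta$ and put $J=1+m\langle L\beta\rangle^2$. For distinct slopes $\sigma,\sigma'$ and any real $v$,

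$$
(\sigma-\sigma')\beta=\sigma'(\sigma v-\beta)-\sigma(\sigma'v-\beta).
$$

Since $\sigma-\sigma'$ divides $L$, this identity and (6) imply

$$
D_u+D_{u'}\ge c\langle L\beta\rangle^2\mu((u,u']).
$$

So $\mu\{u:D_u\le\varepsilon\}\le C\varepsilon/\langle L\beta\rangle^2$. Integrating these level sets, and using that $\mu$ has mass $d$, gives

$$
\int e^{-mD_u(\theta,\beta)/15}\,d\mu(u)\le C/J\qquad\text{for every }\theta.
\tag{11}
$$

Next, let $D_*(\theta)=\mathbb E_\zeta\langle a_0\theta^\top x\rangle^2$. Every slope $\sigma$ divides $L$, and

$$
a_0\theta^\top x=(L^2/\sigma)(a\sigma\theta^\top x-\beta)+(L/\sigma)L\beta.
$$

Hence $D_*\le2L^4(D_u+\langle L\beta\rangle^2)$, so $mD_*/(2L^4J)\le mD_u+1$. Consequently,

$$
e^{-mD_u/5}\le e^{1/15}\cdot e^{-mD_u/15}\cdot e^{-mD_u/15}\cdot e^{-mD_*/(30L^4J)}.
\tag{12}
$$

*Step 5: the second estimate in (8).* Let $N_1=\lfloor N/J\rfloor$. Call an auxiliary index *early* if $i\le N_1$ and *late* otherwise. Late indices keep their weights $c_i$. Early indices receive $c_i=a^{-2}\sqrt{N_1/i}$, so half their total weight is at most $m/(30L^4J)$.

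Apply Jensen's inequality to the last two factors of (12). For the first of them, use the late indices as in (10). For the second, use the early indices with terms $c_i\langle a_0\theta^\top x_i\rangle^2$, which do not depend on $u$.

Fix the auxiliary sample. Give each jump of a late observation $i$ the cost $-\log(1-\gamma_ih_i)$, and let $V$ be the sum of these costs with each late observation counted once. All jumps together cost $dV$. We can therefore cut the line at no more than $2kd$ points so that the jumps in each remaining open interval cost at most $V/(2k)$. The cut points have $\mu$-measure zero.

On one such interval, discard the late factors that jump inside it. This only increases the integrand. The retained auxiliary factors are constant in $u$. Integrate the remaining factor $e^{-mD_u/15}$ by (11), and then apply Lemma 2. Summing over the intervals bounds the integral over $u$ and $\theta$ by

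$$
\frac{Ck}J\prod_{\rm early}(1-\gamma_ih_i)\prod_{\rm late}(1-\gamma_ih_i)^{1-1/(2k)}.
$$

By concavity, each late factor is at most $1-(1-\frac1{2k})\gamma_ih_i$. Lemma 3 bounds the expectation of the two products by

$$
\exp\Big(-k\sum_{k<i\le N}\frac{\gamma_i}i+\frac14\sum_{\rm late}\frac1i\Big)\le(Ck/m)^{k/2}J^{1/4}.
$$

Here we used $\sum_i1/(c_ii)\le4$ and $\sum_{\rm late}1/i\le1+\log J$. Finally,

$$
\sqrt m\int_{-\pi}^\pi J^{-3/4}\,d\beta=\sqrt m\int_{-\pi}^\pi(1+m\beta^2)^{-3/4}\,d\beta\le C.
$$

Substitution into (9) proves the second estimate.

*Step 6: summation.* Since $(s+1)\sqrt n\le2n\sqrt p$, equations (5), (7) and (8) give

$$
\mathbb EK_e\le C^p\sum_{k=1}^p\binom s{p-k}(n/k)^{k/2}.
$$

We have $(p/k)^k\le e^p$ and

$$
\binom s{p-k}\le e^p(s/p)^{p-k}\le e^p(n/p)^{(p-k)/2}.
$$

Hence $\mathbb EK\le(Cn/p)^{p/2}$.

For arbitrary nonzero slopes, rescale so that $1\le|\sigma|\le\bar\sigma$. Steps 1–3 do not use integrality. Bounding $\int q\,d\mu$ by $d\sup_uq(u)$ loses a factor $\sqrt n$. □

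### A.3 Proof of Theorem 2

Rescale so that the extreme slopes of $\rho$ are $\tau-1$ and $\tau$, with $0<\tau<1$. Let $B\ge1$ bound the absolute values of the breakpoints. Fix a breakpoint $r_0$, nonzero if possible. In the flat case, after changing the signs of the labels and of $w$ if necessary, we take $r_0>0$ to be the right endpoint of the flat piece. Put $\alpha_0=\frac12\min(\alpha,1-\alpha)$.

We first take $\Omega=0$ and $\lambda=0$, and allow atoms. We specify an observation by its residual as an affine function of $w$. There are five kinds:

- *Drivers* have covariate $\xi e_1$, where $\xi=Q\kappa_1$.
- *Rulers* have covariate $\kappa_1e_1$.
- *Folds* of level $k\in\{2,\dots,p\}$ involve only $w_{k-1}$ and $w_k$, and have scale $\kappa_k$.
- *Probes* have residual $r_0+\eta(U-w_p)$ with $U\in(0,1)$. If $r_0\ne0$, we require $\eta<|r_0|$.
- *Anchors* have covariate zero and label $\pm(B+\xi+2)$.

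Write $\partial_kF$ for the subdifferential in coordinate $k$. Call a sample a *cascade* if the test observation is a driver, the training covariates span $\mathbb R^p$, and the following hold.

**(C1)** There is a closed interval $I\subseteq[0,1]$ such that $\partial_1F(w)\subset\xi\operatorname{int}\partial\rho(r_0)$ whenever $w_1\in I$.

**(C2)** For each $k\ge2$ there are $m_k\ge1$ subintervals of $[0,1]$ with disjoint interiors, contained in $I$ when $k=2$. The endpoints $u,u'$ of each can be named so that $\partial_kF>0$ whenever $(w_{k-1},w_k)=(u,0)$, and $\partial_kF<0$ whenever $(w_{k-1},w_k)=(u',1)$.

**(C3)** Both anchors occur, and at least $(1-\alpha_0)n$ training observations are probes with distinct values of $U$.

**Lemma 4.** *Suppose a sample is a cascade with $m_2\cdots m_p\ge S$ with probability at least $\delta_0>0$. For any $\Omega$ and $\lambda$, adding small independent noise and rescaling the covariates gives a law with the following property. With probability at least $\delta_0/2$, the range of the training labels contains at least $Sn/4$ kinks and, if $r_0\ne0$, at least $S/2$ components of the part of $\Gamma$ in that range. Independence and exchangeability are preserved.*

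*Proof.* Fix a cascade and let $T=r_0+\xi I$, which lies strictly between the anchor labels. At $t=r_0+\xi u\in T$, condition (C1) makes $u$ the unique optimal value of $w_1$, whatever the other coordinates are. So the test residual is $r_0$. By (C2) and convexity, every minimizer with $w_{k-1}=u$ has $w_k<0$, and every minimizer with $w_{k-1}=u'$ has $w_k>1$.

Let $U_1<\dots<U_{n'}$ be the probe values. Choose

$$
0=v_0<U_1<v_1<\dots<U_{n'}<v_{n'}=1.
$$

For $t\in T$, all minimizers have these properties:

1. At the two labels corresponding to the endpoints of a level-2 interval, $w_2<0$ and $w_2>1$, respectively.
2. For $k\ge3$, the equality $w_{k-1}=u$ forces $w_k<0$, and $w_{k-1}=u'$ forces $w_k>1$.
3. If $w_p=v_j$, the first $j$ probe residuals are strictly below both $r_0$ and the test residual. The others are strictly above both.
4. If $r_0\ne0$ and $w_p\in\{0,1\}$, all these residuals have the sign of $r_0$.
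5. The anchor residuals exceed $B$ in absolute value.

The set of pairs $(t,w)$ with $t\in T$ and $w$ a minimizer is compact. Under a small change of the data, the new pairs lie in any prescribed neighborhood of this set. The same is true after adding a convex function that is nearly constant on a large ball. Properties 1–5 are strict, so they persist under both changes.

Multiplying all covariates by $H$ is equivalent to replacing the regularizer by $\Omega(w/H)+\lambda\|w\|^2/(2H^2)$. This tends locally uniformly to a constant as $H\to\infty$. Thus we can choose a deterministic noise radius and a deterministic $H$ that preserve properties 1–5 with probability at least $\delta_0/2$. Add independent noise, uniform in a ball of that radius, to each observation. We keep the coordinates used before rescaling. By Lemma 1 and property 5, the path is then almost surely unique and continuous on $T$.

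A *sweep* of $w_k$ is a closed label interval with $w_k<0$ at one end and $w_k>1$ at the other. Property 1 gives $m_2$ sweeps of $w_2$ with disjoint interiors. By taking successive first hitting times and using property 2, each sweep of $w_{k-1}$ contains $m_k$ sweeps of $w_k$ with disjoint interiors. Hence there are at least $S$ such sweeps of $w_p$.

By property 3, the interior of each contains $n'\ge n/2$ closed subintervals with disjoint interiors whose endpoints have different patterns. Each subinterval contains a kink, and a kink belongs to at most two of them. This gives $Sn/4$ kinks.

Suppose $r_0\ne0$. Each sweep has a label where $w_p=0$ and a label where $w_p=1$. At one of these, all probes have larger absolute residual than the test observation. At the other, all have smaller absolute residual. For large $n$,

$$
(1-\alpha_0)n>\alpha(n+1)\ge\alpha_0n+1.
$$

So each sweep contains a label in $\Gamma$ and a label outside it. Choose one label in $\Gamma$ from each sweep. No component contains three of these, since it would contain the middle sweep. This gives $S/2$ components. □

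It remains to construct cascades.

**Choice of scales.** The loss is 1-Lipschitz. In the examples below, the level-$(k+1)$ folds contribute at most $C_n\kappa_{k+1}$ to $|\partial_kF|$, where $C_n$ is independent of the scales. The probes contribute at most $n\eta$ to $|\partial_pF|$.

We will verify (C1) using only drivers and rulers, and (C2) using only level $k$. In each case the margin is a deterministic positive multiple of $\kappa_1$ or $\kappa_k$, respectively. Choosing the successive ratios in

$$
\kappa_1\gg\kappa_2\gg\dots\gg\kappa_p\gg\eta
$$

sufficiently large then makes all other contributions harmless. Subject to these ratios, we may take all $\kappa_k$ large or all $\kappa_k$ small.

**Zigzag lines.** For even $M$, define

$$
\ell_j(u)=\tfrac12+3(-1)^{j+1}\big(Mu-j+\tfrac12\big)\quad(1\le j\le M),\qquad\ell_-\equiv-1,\qquad\ell_+\equiv2.
$$

At a grid point $u=l/M$, every line is either *low* (at most $-1$) or *high* (at least $2$). The low lines are $\ell_-$, the $\ell_j$ with odd $j>l$, and the $\ell_j$ with even $j\le l$. Among $\ell_1,\dots,\ell_M$, exactly $M/2$ are low when $l$ is even, and $M/2-1$ when $l$ is odd.

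**Group sizes in the i.i.d. cases.** Put $\alpha_1=\alpha_0/8$. An observation is a driver with probability $\alpha_1$, a ruler with probability $\alpha_1$, either given anchor with probability $\alpha_1/2$, and a fold of a given level with probability $\alpha_1/(p-1)$. Otherwise it is a probe with uniform $U$.

With probability at least $c^p$, the test observation is a driver, (C3) holds, and each of the $p+3$ non-probe groups has at least a quarter of its expected training size. To see this, first draw a $\mathrm{Poisson}(n/2)$ number of observations. The group sizes are then independent. For $n\ge Cp$, each exceeds half its mean with probability at least $0.9$. The probability that this Poisson number exceeds $n$ is at most $e^{-cn}$. So is the probability that the $n$ training observations include too few probes. Finally,

$$
\alpha_1\big(0.9^{p+3}-2e^{-cn}\big)\ge c^p.
$$

Condition on group memberships in this event. The groups are then independent. There are $n_1\ge cn$ rulers and $n_k\ge cn/p$ folds of level $k$, and the covariates specified below span $\mathbb R^p$.

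**Case (a).** Let $M$ be the largest even integer at most $c_1\sqrt{n/p}$, for a small constant $c_1$. Take all $\kappa_k>BM$. A level-$k$ fold has residual $\kappa_k(\ell(w_{k-1})-w_k)$ for a random line $\ell$.

With $\delta=\min(\tau,1-\tau)/M$, give each $\ell_j$ probability $\delta$, give $\ell_-$ probability $\tau-(M-1)\delta/2$, and give $\ell_+$ the remainder. The probability of being low at $l/M$ is then $\tau+(-1)^l\delta/2$.

If $Z_l$ sampled lines are low there, the contribution of the group to $\partial_kF$ at $w_{k-1}=l/M$ and $w_k\in\{0,1\}$ is

$$
\kappa_k(Z_l-\tau n_k).
\tag{13}
$$

In the order $\ell_1,\ell_3,\dots,\ell_{M-1},\ell_-,\ell_2,\ell_4,\dots,\ell_M,\ell_+$, the low lines always form an interval. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical distribution function deviates by more than $\delta/8$ with probability at most $2e^{-n_k\delta^2/32}$. This is at most $1/2$ for small $c_1$. Outside that event,

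$$
(-1)^l(Z_l-\tau n_k)\ge n_k\delta/4\qquad\text{for all }l.
$$

Every grid cell then satisfies the sign conditions of (C2).

Choose a constant $Q\ge1$ such that $Q\,\partial\rho(r_0)$ has length at least $3$. A driver has residual $\xi(z-w_1)$, where $z=-1$ with probability $\tau$ and $z=2$ otherwise. For $w_1\in[0,1]$, the training drivers contribute $\kappa_1\Delta$ to $\partial_1F$, where $\Delta$ has mean zero and variance at most $Q^2n/4$. With probability at least $3/4$, $|\Delta|\le Q\sqrt n$.

Condition on such a value of $\Delta$. Choose an integer $Z$ such that

$$
\Delta+Z-\tau n_1\ \text{ lies in }Q\,\partial\rho(r_0),\text{ at distance at least }1\text{ from its endpoints}.
\tag{14}
$$

Then $|Z-\tau n_1|\le C\sqrt n$.

A ruler has residual $\kappa_1(z-w_1)$, with $z$ uniform on $[-\tau n/M,(1-\tau)n/M]$. For $0\le j<M$, let $E_j$ be the event that

- exactly $Z-1$ ruler values lie below $(j-2)/M$;
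- exactly one lies in $[(j-2)/M,(j-1)/M)$;
- none lies in $[(j-1)/M,(j+2)/M]$.

On $E_j$, for $w_1\in I=[j/M,(j+1)/M]$, drivers and rulers together contribute $\kappa_1(\Delta+Z-\tau n_1)$. So (C1) holds by (14).

The events $E_j$ are disjoint, since they place the $Z$-th smallest ruler value in different cells. Also,

$$
\mathbb P(E_j)=\frac{n_1}n\Big(1-\frac4n\Big)^{n_1-1}\mathbb P\{\mathrm{Bin}(n_1-1,q_j)=Z-1\},\qquad q_j=\frac{\tau+(j-2)/n}{1-4/n}.
$$

Here $q_j=\tau+O(n^{-1/2})$ and $cn\le n_1\le n$. Stirling's formula gives $\mathbb P(E_j)\ge c/\sqrt n$. Their union therefore has probability at least $cM/\sqrt n\ge c/\sqrt p$.

Altogether, with probability at least $c^p$ we have a cascade with $m_2=1$ and $m_k=M$ for $k\ge3$. Thus we may take $S=M^{p-2}\ge(cn/p)^{p/2-1}$.

**Case (b).** Write $\partial\rho(r_0)=[0,\sigma_+]$. Let $M$ be the largest even integer at most $c_1n/p$, and put $W=2n$. A level-$k$ fold has a uniformly random type $j\in\{1,\dots,M\}$ and residual

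$$
r_0+\kappa_kW^j(-1)^{j+1}\big(\ell_j(w_{k-1})-w_k\big).
$$

At $w_{k-1}=l/M$ and $w_k\in\{0,1\}$, this exceeds $r_0$ when $j\le l$ and is below $r_0$ otherwise. For sufficiently small scales, the corresponding slopes are $\sigma_+$ and $0$. If $n_{kj}$ folds have type $j$, the group contributes

$$
\sigma_+\kappa_k\sum_{j\le l}n_{kj}(-1)^jW^j
$$

to $\partial_kF$. When type $l$ occurs, this has sign $(-1)^l$ and magnitude at least $\sigma_+\kappa_kW^l/2$.

The cell $[(2i-1)/M,2i/M]$ therefore satisfies (C2) whenever types $2i-1$ and $2i$ both occur. For small $c_1$, each type is absent with probability at most $1/8$. By Markov's inequality, $m_k\ge M/4$ with probability at least $1/2$.

Set $Q=2n/\sigma_+$. Give drivers residual $r_*-\xi w_1$, where $r_*$ is the midpoint of the flat piece. For small $\kappa_1$, they contribute nothing when $w_1\in[0,1]$. Give rulers residual $-B-1-\kappa_1w_1$. They contribute

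$$
\kappa_1(1-\tau)n_1\in[(1-\tau)\kappa_1,\,n\kappa_1]\subset(0,\xi\sigma_+).
$$

So (C1) holds with $I=[0,1]$. With probability at least $c^p$, we have a cascade with $S=(M/4)^{p-1}\ge(cn/p)^{p-1}$.

**Case (c).** We randomly permute a fixed list of $n+1$ observations, using the residual forms and the constant $Q$ of case (a).

Choose an integer $\nu\in[\alpha_1n/(2p),\alpha_1n/p]$ with $\tau\nu\notin\mathbb Z$. This is possible because $\tau\nu$ cannot be an integer for two consecutive values of $\nu$. Let $M$ be the largest even integer at most $\min(\tau,1-\tau)\nu$, and take all $\kappa_k>BM$.

Each level consists of $\nu$ folds: one for each of $\ell_1,\dots,\ell_M$, then $\lceil\tau\nu\rceil-M/2$ copies of $\ell_-$, and copies of $\ell_+$ for the remainder. The number $Z_l$ alternates between $\lceil\tau\nu\rceil$ and $\lfloor\tau\nu\rfloor$. By (13), all $M$ cells satisfy (C2).

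Include $n_1=\lfloor\alpha_1n\rfloor$ rulers and $n_0=\lfloor\tau n_1/(2Q)\rfloor$ drivers, all drivers having $z=-1$. When the test observation is a driver,

$$
\Delta=Q(1-\tau)(n_0-1)\in[0,\tau n_1/2].
$$

For large $n$, (14) therefore has a solution $Z\in[0,n_1]$. Give $Z$ rulers the value $z=-1$ and the others $z=2$. Then (C1) holds with $I=[0,1]$.

Complete the list with the two anchors and distinct probes, which gives (C3). The test observation is a driver with probability at least $c$. On that event we have a cascade with $S=M^{p-1}\ge(cn/p)^{p-1}$.

In all three cases $S\ge(cn/p)^{\chi p-1}$ with probability at least $c^p$. Lemma 4 now gives both conclusions after decreasing $c$. When $\chi p=1$, the component bound asks for only one component, which follows from $S\ge1$. □
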